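# Retrieving Near Neighbors with Two Ordered Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered binary code retrieves the database entries that share a long prefix with the query. We ask how close these entries can be guaranteed to be when the code is chosen from the data distribution, before the database is drawn or its size is known. We prove that every distribution on a finite metric space admits *two* ordered codes whose better answer matches exact nearest-neighbor search in distribution, up to an absolute constant factor in distance. The same pair serves every query, every database size and every number of neighbors, with no assumption on dimension. One code does not suffice, even on the real line: for databases of up to $M$ entries, its optimal worst-case factor is $\Theta(\log M)$. In both constructions, the expected number of bits read grows logarithmically with the database size.

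## 1. Introduction

Learned representations are often used as search indices. An encoder is fitted once and then applied to a collection that continues to grow. Ordered representations suit this use, since the reader of a code can decide how much of it to consume (e.g., Rippel et al., 2014; Kusupati et al., 2022). Rippel, Gelbart and Adams learn such codes with nested dropout and propose *ordered retrieval*: follow the query's bits down a binary tree, and stop just before too few entries remain. They estimate its running time by treating the bits as independent, and assess its answers visually.

This leaves open whether any ordered code makes the procedure accurate. The search never backtracks, so one early bit can separate a query from all of its nearest neighbors. Standard remedies use many trees: polynomially many in the database size for locality-sensitive hashing (Indyk & Motwani, 1998; Bawa et al., 2005), and a number growing with the dimension for shifted quadtrees (Chan, 1998). Distributional analyses of partition trees use additional structure, such as doubling or product measures (Dasgupta & Sinha, 2013; Bazzani & Dasgupta, 2026).

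When the database is a random sample, however, a query can afford to lose its own neighbors. It is enough to reach some nearby region that is equally likely to be populated. We show that this freedom removes the dependence on dimension.

**Two codes.** For every distribution there are two codes for which the retrieval distance is stochastically dominated by 320 times the true nearest-neighbor distance. The query is arbitrary and need not come from the distribution. Additional codes lower the factor to $8+\varepsilon$, and no bounded number of codes lowers it below 3.

**One code.** A single deterministic code achieves a factor $O(\log M)$ for all queries and all databases of size at most $M$. This is optimal. A loss of order $\log M/\log\log M$ persists even when only one neighbor is requested.

**Fast retrieval.** To find $R$ neighbors among $N$ entries, each of our codes is read for $\log_2(N/R)$ bits in expectation, plus at most a term logarithmic in the range of distances. This requires no independence between the bits.

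These are existence results about ordered codes. We do not show that nested dropout training finds them.

## 2. Retrieval with ordered codes

Let $(\mathcal Y,d)$ be a finite metric space with at least two points, such as the set of all digital images of a given size. We normalize its smallest positive distance to 1, write $\Phi$ for its diameter, and let $B(q,r)$ denote a closed ball. The database consists of $N$ independent draws from a distribution $\mu$ on $\mathcal Y$, counted with multiplicity. Points of probability zero are allowed and may be queries.

An *ordered code* is a map $f:\mathcal Y\to\{0,1\}^K$. A *cell* of $f$ is a nonempty set consisting of all points whose codes begin with a given prefix. The empty prefix gives the cell $\mathcal Y$. Any two cells are nested or disjoint.

**A single code.** Given a query $q$ and a number $1\le R\le N$, ordered retrieval returns the entries of the smallest cell that contains $q$ and holds at least $R$ entries. We write $\rho_f(q)$ for the largest distance from $q$ to a returned entry. The benchmark is the distance $\rho_*(q)$ from $q$ to its $R$-th nearest entry. Both are random variables, and $\rho_f\ge\rho_*$.

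**Several codes.** For a family $F$ of codes, put $\rho_F=\min_{f\in F}\rho_f$. To obtain $R$ entries within this distance, take any $R$ from each returned set and keep the $R$ closest distinct entries. With two codes this takes at most $2R$ distance evaluations.

### 2.1 Interpretation

The event $\rho_*(q)>r$ says that $B(q,r)$ holds fewer than $R$ entries. Hence

$$
\mathbb P[\rho_*(q)>r]=\mathbb P\big[\mathrm{Bin}\big(N,\mu(B(q,r))\big)<R\big]. \tag{1}
$$

The ball enters this formula only through its mass. A cell around $q$ with at least that mass is therefore a substitute for it, for all $N$ and $R$ at once. Our task is to provide such substitutes, of diameter $O(r)$, while keeping the cells nested.

## 3. Approximate recovery of nearest neighbors

We first reduce the retrieval problem to a deterministic property of nested partitions. We then show that two codes have this property with a constant factor. Finally, we determine the order of the best factor for one code. The proofs are collected in Appendix A.

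### 3.1 Definitions and prior results

**Hierarchies.** A *hierarchy of height $T$* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_T$ of $\mathcal Y$, each coarsening the preceding one, that starts with the singletons and ends with $\{\mathcal Y\}$. We call their members *blocks*.

**Preserving pairs.** Tree embeddings and tree covers approximate the distance between every pair of points (Bartal et al., 2019; Filtser & Le, 2021). A random hierarchy achieves expected stretch $O(\log|\mathcal Y|)$ (Fakcharoenphol et al., 2004), and this bound can be refined in terms of the masses of the balls involved (Abraham et al., 2011). Two trees cannot achieve constant stretch: Chen et al. (2025) prove a lower bound of $\Omega(\sqrt{|\mathcal Y|})$.

**Preserving mass.** The closest earlier problem is minimum-size clustering (Aggarwal et al., 2010; Epasto et al., 2021). There, a greedy packing gives clusters of at least $R$ points, with radii controlled by $R$-th nearest-neighbor distances, for one prescribed $R$. We need all masses to be served by the same hierarchies. The use of random inputs to avoid worst-case logarithmic losses appears in the network design results of Garg et al. (2008). Khanna et al. (2026) learn partition trees in the setting opposite to ours, with a fixed database and random queries.

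**Definition.** A family $F$ of codes is *$C$-dominating above $\eta$* if, whenever $\mu(B(q,r))>\eta$, some cell $A$ of some code in $F$ satisfies

$$
q\in A,\qquad \operatorname{diam}A\le Cr,\qquad \mu(A)\ge\mu(B(q,r)).
$$

When $\eta=0$ we call it *$C$-dominating*.

**Lemma 1.** *If $F$ is $C$-dominating above $\eta$ and $N\eta<1$, then for all $q$, $R$ and $r\ge0$,*

$$
\mathbb P[\rho_F(q)>Cr]\le\frac{\mathbb P[\rho_*(q)>r]}{1-N\eta}.
$$

The next lemma turns a hierarchy into bits. When counting the bits read, we let the search stop upon reaching a one-point cell.

**Lemma 2.** *For every hierarchy of height $T$ there is a code having all its blocks as cells, for which ordered retrieval reads at most $\log_2(N/R)+2T+3$ bits in expectation, for all $q$, $N$ and $R$.*

### 3.2 Two codes match exact search up to a constant

**Theorem 1.** *Every $(\mathcal Y,d,\mu)$ has a 320-dominating pair $F$ of codes. Consequently, for every query $q$, all $1\le R\le N$, all $r\ge0$ and all $p>0$,*

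$$
\mathbb P[\rho_F(q)>320r]\le\mathbb P[\rho_*(q)>r],
\qquad
\mathbb E\,\rho_F(q)^p\le320^p\,\mathbb E\,\rho_*(q)^p.
$$

*More generally, for every integer $m\ge1$ and every $\lambda>10$, there is a $C$-dominating family of $2m$ codes with*

$$
C=\frac{8\lambda^{1+1/m}}{\lambda-10}.
$$

*Each code is read for at most $\log_2(N/R)+\log_2\Phi+9$ bits in expectation.*

For example, four codes give $C<66$ and eight give $C<27$. With $O(\varepsilon^{-1}\log\varepsilon^{-1})$ codes we obtain $C\le8+\varepsilon$. Some constant loss is unavoidable.

**Theorem 2.** *For every $m$ and $\varepsilon>0$ there is a space $(\mathcal Y,d,\mu)$ on which every family $F$ of $m$ codes has $\mathbb E\rho_F(q)>(3-\varepsilon)\mathbb E\rho_*(q)$ for some $q$, $N$ and $R$.*

### 3.3 One code loses a logarithmic factor

We now consider the original procedure, which uses a single tree. Below, $C_0$ and $c_0$ are positive absolute constants.

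**Theorem 3.** *For every $(\mathcal Y,d,\mu)$ and $0<\eta\le1/2$, some single code $f$ is $C_0\log(1/\eta)$-dominating above $\eta$ and obeys the bound on bits in Theorem 1. Taking $\eta=1/(2M)$ gives*

$$
\mathbb E\,\rho_f(q)^p\le2\,(C_0\log 2M)^p\,\mathbb E\,\rho_*(q)^p
$$

*for every $q$, all $1\le R\le N\le M$ and all $p>0$.*

**Theorem 4.** *For every sufficiently large $M$, each of the following holds for some finitely supported distribution on the real line.*

*(a) Every code $f$ has $\mathbb E\rho_f(q)>c_0\log M\cdot\mathbb E\rho_*(q)$ for some $q$ and $R\le N\le M$. If $f$ is instead random and independent of the database, then $\mathbb E\rho_f(q)^2>c_0\log M\cdot\mathbb E\rho_*(q)^2$ for some fixed $q$ and $R\le N\le M$.*

*(b) Let $R=1$. For every code there are $q$ and $N\le M$ such that the expected distance from $q$ to a uniformly chosen returned entry exceeds $c_0\frac{\log M}{\log\log M}\,\mathbb E\rho_*(q)$.*

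Part (a) matches Theorem 3, and shows that two is the least number of codes giving a constant factor. Part (b) shows that the loss remains unbounded if we judge a returned set by a typical entry instead of its farthest one.

## 4. Constructing the codes

The obstacle is visible on a line along which the density grows exponentially. Each point needs to join its heavier neighbor, but granting all these requests merges the whole line. Any cut leaves the point just below it without a substitute for its ball.

### 4.1 Alternating cuts

At a fixed scale, we arrange that each region sends a single request, to a nearby region of at least its own mass. The requests then form a forest, whatever the dimension of the space. We color this forest with two colors, and let each code grant the requests directed at one color. Every query is served by at least one code.

### 4.2 Looking ahead

With one code, we follow requests until we reach a local maximum of mass. This takes $O(\log(1/\eta))$ doublings. Doing so separately at each scale would let a query drift ever farther from heavy regions near its starting point. We prevent this by starting each ascent from a ball whose radius is comparable to the distance the ascent may travel. Any mass left behind near the query is then matched at the destination.

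## 5. Regression with ordered retrieval

Rippel et al. (2014) suggest using ordered retrieval for nearest-neighbor prediction. Theorem 1 gives a guarantee for this use. Suppose that entry $y_n$ has label $g(y_n)+\xi_n$, where $g$ is $L$-Lipschitz. Assume that the $\xi_n$ are centered, have variance at most $\sigma^2$, and are independent of each other and of the entries.

Let $\hat g(q)$ average the labels of the $R$ entries kept from the two codes, selected without looking at labels. Given the entries, its bias is at most $L\rho_F(q)$ and its variance is at most $\sigma^2/R$. Therefore

$$
\mathbb E\big(\hat g(q)-g(q)\big)^2\le\frac{\sigma^2}{R}+320^2L^2\,\mathbb E\rho_*(q)^2.
$$

Apart from the constant, this is the usual bias–variance bound for exact nearest-neighbor regression (Györfi et al., 2002). Every convergence rate derived from that bound carries over, with the codes held fixed as $N$ and $R$ grow.

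## 6. Discussion and future work

We have shown that prefix search without backtracking can match the distances of exact search up to a constant in every finite metric space, and that exactly two codes are needed. The comparison is between distributions of distances. It does not say that the true neighbors in a particular database are returned.

The constants are too large to certify retrieval quality in practice, and the best factor for a bounded number of codes remains undetermined between 3 and 8. Our constructions also use $\mu$ itself and operate on all of $\mathcal Y$, and our bound on bits excludes the cost of encoding the query. It would be useful to know when small networks can realize such codes, and whether two nested dropout encoders can be trained to place their cuts in complementary positions.

## Appendix A. Proofs for Section 3

**Lemma 1.** *If $F$ is $C$-dominating above $\eta$ and $N\eta<1$, then $\mathbb P[\rho_F>Cr]\le\mathbb P[\rho_*>r]/(1-N\eta)$.*

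*Proof.* If $\mu(B(q,r))\le\eta$, the ball is empty of entries with probability at least $1-N\eta$, so the right side is at least 1.

Otherwise take the cell $A$ supplied by the definition. If $A$ holds at least $R$ entries, its code returns only entries in $A$, and so $\rho_F\le Cr$. Thus $\mathbb P[\rho_F>Cr]\le\mathbb P[\mathrm{Bin}(N,\mu(A))<R]$. Since $\mu(A)\ge\mu(B(q,r))$, Equation (1) completes the proof. ∎

The moment bounds in Theorems 1 and 3 follow by integrating this inequality against $pr^{p-1}dr$.

**Lemma 2.** *A hierarchy of height $T$ is realized by a code that is read for at most $\log_2(N/R)+2T+3$ bits in expectation.*

*Proof.* Label the children of each block $A$ by a prefix-free set of words. Give a child $A'$ of positive mass a word of length $\lceil\log_2(\mu(A)/\mu(A'))\rceil+1$. These lengths have Kraft sum at most $1/2$, which leaves room for the children of mass zero.

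Concatenating labels from the root gives prefix-free words $w(y)$ with $\mu(y)\le2^{2T-|w(y)|}$. Pad them with zeros to a common length. Each block is then the cell of its concatenated label.

Consider a cell with a $b$-bit prefix and at least two points. By prefix-freeness, the words of all its points extend that prefix. Kraft's inequality therefore bounds its mass by $2^{2T-b}$. The search reads bit $b+1$ only if the query's current cell is of this kind and holds at least $R$ entries. By Markov's inequality, the expected number of bits is at most

$$
\sum_{b\ge0}\min\Big\{1,\frac NR\,2^{2T-b}\Big\}\le\log_2\frac NR+2T+3.\qquad∎
$$

Theorem 1 rests on the following step, which treats one scale.

**Lemma 3.** *Let $r>0$, and let $\mathcal P^0,\mathcal P^1$ be partitions with blocks of diameter at most $\Delta$. They have coarsenings $\mathcal Q^0,\mathcal Q^1$, with blocks of diameter at most $8r+10\Delta$, such that for every $q$ one of the two blocks containing $q$ has mass at least $\mu(B(q,r))$.*

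*Proof.* Put $s=r+\Delta$. List the points in nonincreasing order of $\mu(B(\cdot,r))$, and write $y\preceq y'$ if $y$ comes no later than $y'$.

Scan the list, declaring a point a *center* if it is more than $2s$ from all earlier centers. Every $y$ then has a center $\pi(y)\preceq y$ within distance $2s$, with $\pi(c)=c$ for centers. The *zones* $Z_c=B(c,s)$ of distinct centers are disjoint.

For a center $c$, let $c^+$ be the earliest member of $\{\pi(y):y\in Z_c\}$. Then $c^+\preceq c$ and $d(c,c^+)\le3s$. Color the centers in list order. Give $c$ color 0 if $c^+=c$, and otherwise give it the color in $\{0,1\}$ opposite to that of $c^+$.

Define the *target* of a point by $\tau(y)=c^+$ if $y\in Z_c$, and by $\tau(y)=\pi(y)$ if $y$ lies in no zone. In both cases

$$
\tau(y)\preceq y,\qquad d(y,\tau(y))\le4s.
$$

For $i\in\{0,1\}$, treat each block $A\in\mathcal P^i$ by the first rule that applies.

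1. If $A$ meets $B(c,r)$ for a center $c$ of color $i$, assign it to $c$. Here $A\subseteq Z_c$, so $c$ is unique.
2. If some point of $A$ has a target of color $i$, assign $A$ to the earliest such target.
3. Otherwise leave $A$ unchanged.

Form $\mathcal Q^i$ by merging the blocks assigned to the same center. The merged block of $c$ contains $B(c,r)$ by rule 1. It lies in $B(c,4s+\Delta)$, so its diameter is at most $8r+10\Delta$.

Now fix $q$, and let $i$ be the color of $\tau(q)$. The block of $\mathcal P^i$ containing $q$ falls under rule 1 or rule 2, and is assigned to some center $c$. Under rule 2, $c\preceq\tau(q)$. Under rule 1, $q\in Z_c$, so $\tau(q)=c^+$. Then $c$ and $c^+$ have the same color, which forces $c=c^+=\tau(q)$.

In either case $c\preceq q$. The block of $\mathcal Q^i$ containing $q$ thus has mass at least $\mu(B(c,r))\ge\mu(B(q,r))$. ∎

**Theorem 1.** *For $m\ge1$ and $\lambda>10$, some $2m$ codes are $8\lambda^{1+1/m}/(\lambda-10)$-dominating and obey the stated bound on bits.*

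*Proof.* For each $a\in\{1,\dots,m\}$ we build a pair of hierarchies. Set

$$
r_j=\lambda^{j-a/m},\qquad \Delta_j=\frac{8\lambda}{\lambda-10}\,r_j,
$$

so that $\Delta_j=8r_j+10\Delta_{j-1}$. Start with two copies of the partition into singletons. Apply Lemma 3 with $(r,\Delta)=(r_j,\Delta_{j-1})$ for $j=1,2,\dots$, through the first $j$ with $r_j\ge\Phi$, and then append $\{\mathcal Y\}$. The resulting hierarchies have height at most $\log_\lambda\Phi+3$. Lemma 2 turns them into codes with the required bound on bits.

Consider a ball $B(q,r)$. If $r<1$, the cell $\{q\}$ serves, and if $r\ge\Phi$, the cell $\mathcal Y$ serves. Otherwise one of the pairs has a level $j\ge1$ with $r\le r_j<\lambda^{1/m}r$. Lemma 3 supplies a cell containing $q$, of mass at least $\mu(B(q,r_j))\ge\mu(B(q,r))$ and diameter at most $\Delta_j\le Cr$. The choice $m=1$, $\lambda=20$ gives $C=320$. ∎

**Theorem 2.** *No bounded number of codes guarantees a factor below 3.*

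*Proof.* Choose an even $n$ with $2nm\,2^{-n/5}<1$. Let $\mu$ be uniform on a set $U$ of $n$ points at mutual distance 2. For each $S\subset U$ of size $n/2$, add a point $q_S$ of mass zero. Place it at distance 1 from the points of $S$, at distance 3 from those of $U\setminus S$, and at distance 2 from the other added points. The pairs at distance 1 form a bipartite graph, and the pairs at distance 3 lie on opposite sides of it, so the triangle inequality holds.

The cells of one code intersect $U$ in fewer than $2n$ distinct nonempty sets, because these sets are nested or disjoint. A uniformly random $S$ contains a given set of size $u$ with probability at most $2^{-u}$. Hence, for any $m$ codes, some $S$ contains none of these intersections of size at least $n/5$.

Take $q=q_S$ and let $N=4R\to\infty$. With probability tending to 1, every point of $U$ occurs between $0.8N/n$ and $1.2N/n$ times. On this event $\rho_*=1$. Moreover, any cell holding $R$ entries contains at least $n/5$ points of $U$, and hence an entry outside $S$. Thus $\rho_F=3$ on this event, and $\mathbb E\rho_F/\mathbb E\rho_*\to3$. ∎

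**Theorem 3.** *Some single code is $O(\log(1/\eta))$-dominating above $\eta$ and obeys the stated bound on bits.*

*Proof.* Let $r_j=25^j$ and $k=1+\log_2(1/\eta)$. Let $h$ be the least integer with $25^{h-2}\ge5k$, so that $h\ge3$ and $25^h=O(k)$. Define the *value* of a point $y$ at scale $j\in\mathbb Z$ by

$$
v(y,j)=\max\{\eta,\ \mu(B(y,r_j))\}.
$$

Call $(c,j)$ a *peak* if $v(c,j)\ge v(y,j-1)$ for all $y\in B(c,4r_j)$.

At each scale $j\ge-1$, scan the peaks in nonincreasing order of value, and keep those more than $4r_j$ from all peaks already kept. Call the kept peaks *hubs*. Every peak has a hub of the same scale within distance $4r_j$ and of at least the same value. Every pair $(y,-1)$ is a hub, which we call the *leaf* of $y$.

*Step 1: ascent.* We claim that for every $c$ and $j\ge-1$ there is a hub $(c',j')$ with

$$
j<j'\le j+h,\qquad d(c,c')\le10r_{j+h},\qquad v(c',j')\ge v(c,j+h). \tag{2}
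$$

From a non-peak of scale $l$, we can move at most $4r_l$ to a pair of scale $l-1$ with strictly greater value. Start at $(c,j+h)$ and repeat this move until reaching a peak or the scale $a=j+1$. The distance traveled is less than $5r_{j+h}$.

If we are then at a non-peak $(y_0,a)$, perform the following round. Choose $y_1\in B(y_0,4r_a)$ with $v(y_1,a-1)>v(y_0,a)$. If $(y_1,a)$ is a peak, stop there. Otherwise choose $y_2\in B(y_1,4r_a)$ with $v(y_2,a-1)>v(y_1,a)$.

Both $v(y_1,a-1)$ and $v(y_2,a-1)$ exceed $v(y_0,a)\ge\eta$, so they are the masses of their balls. The ball $B(y_2,r_{a-1})$ is heavier than $B(y_1,r_a)$ and so is not contained in it. This gives $d(y_1,y_2)>r_a-r_{a-1}>2r_{a-1}$. The balls of radius $r_{a-1}$ about $y_1$ and $y_2$ are therefore disjoint. Both lie in $B(y_1,r_{a+1})$, whence

$$
v(y_1,a+1)>2v(y_0,a).
$$

If $(y_1,a+1)$ is a peak, stop there. Otherwise move at most $4r_{a+1}$ to a pair of scale $a$ with still greater value. Stop if it is a peak, and otherwise begin another round.

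Values lie in $[\eta,1]$ and double in each completed round, so at most $k$ rounds are begun. Each moves at most $5r_{j+2}$, for a total of at most $r_{j+h}$. We thus reach a peak with scale in $(j,j+h]$, without ever decreasing the value. Moving to its hub adds at most $4r_{j+h}$, which proves (2).

*Step 2: the hierarchy.* Give each hub $(c,j)$ a parent, and give the edge to it a *level*, as follows.

- Suppose some hub $(c',j')$ has $j<j'\le j+h$ and $d(c,c')\le2r_{j'}$. Take the one with least $j'$, which is unique because hubs of scale $j'$ are more than $4r_{j'}$ apart. Call the edge a *capture* of level $j'$.
- Otherwise take a hub satisfying (2), and call the edge a *jump* of level $j+h$.

Scales strictly increase toward parents, so this defines a forest. Measure the length of an edge by the distance between its two points. At level $l$, a capture has length at most $2r_l$ and a jump at most $10r_l$.

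Along an upward path, the levels of the captures strictly increase, as do the levels of the jumps. Hence an upward path whose edges all have level less than $l$ has length at most

$$
12\sum_{i<l}r_i=r_l/2. \tag{3}
$$

Let $\mathcal P_l$ group together the points whose leaves are connected by edges of level at most $l$. These partitions are nested, and $\mathcal P_{-1}$ consists of singletons. A path between two leaves is a union of two upward paths. By (3), the blocks of $\mathcal P_l$ have diameter at most $r_{l+1}$.

*Step 3: every hub collects its ball.* Let $(c,i)$ be a hub and let $y\in B(c,r_i)$. We claim that the upward path from the leaf of $y$ reaches $(c,i)$ through edges of level at most $i$.

This is trivial for $i=-1$. Otherwise suppose that the path has reached $(z,j)$ with $j<i$, using only edges of level less than $i$. This holds at the leaf. By (3), $d(z,c)\le2r_i$.

If $i>j+h$, the next edge has level less than $i$ and ends at a scale less than $i$. If $i\le j+h$, then $(c,i)$ is eligible to capture $(z,j)$. The next edge is then a capture, either by $(c,i)$ or by a hub of scale less than $i$. The supposition thus persists until $(c,i)$ is reached. Since scales strictly increase, the claim follows.

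When $r_l\ge\Phi$, every pair of scale $l$ is a peak, so a hub of that scale exists and $\mathcal P_l=\{\mathcal Y\}$. The hierarchy therefore has height at most $\log_{25}\Phi+2$. Lemma 2 provides the code and the bound on bits.

*Step 4: domination.* Fix $q$ and an integer $t\ge0$. Follow the path from the leaf of $q$ to its first hub $(z,j)$ with $j>t$. Every edge on this path starts at a scale at most $t$, so all its levels and scales are at most $t+h$. We claim that some hub $(c,i)$ on it has

$$
v(c,i)\ge v(q,t). \tag{4}
$$

If $d(q,z)\le4r_j$, the peak property gives $v(z,j)\ge v(q,j-1)\ge v(q,t)$.

Suppose instead that $d(q,z)>4r_j$. The captures on the path have levels at most $j$, and so have total length less than $3r_j$. The jumps of level less than $j$ have total length less than $r_j$. The path must therefore contain a jump of level $l\ge j>t$, starting at some $(z',l-h)$.

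All earlier edges have level less than $l$, so (3) gives $d(q,z')\le r_l/2$. Hence $B(q,r_t)\subseteq B(z',r_l)$. By (2), the jump ends at a hub of value at least $v(z',l)\ge v(q,t)$. This proves (4).

Finally, let $\mu(B(q,r))>\eta$. If $r<1$, the cell $\{q\}$ serves. Otherwise choose $t\ge0$ with $r\le r_t<25r$. Both values in (4) then exceed $\eta$, so $\mu(B(c,r_i))\ge\mu(B(q,r))$. By Step 3, the block of $\mathcal P_{t+h}$ containing $q$ contains $B(c,r_i)$. Its diameter is at most $r_{t+h+1}<25^{h+2}r=O(kr)$. ∎

**Theorem 4.** *On the real line, one code loses (a) a factor $\Omega(\log M)$, and (b) a factor $\Omega(\log M/\log\log M)$ for a uniformly chosen returned entry when $R=1$.*

*Proof of (a).* Let $k=\lfloor\log_8(M/45)\rfloor\ge1$ and $N=M$. Take $\mathcal Y=\{0,\dots,k\}$ with $\mu(i)$ proportional to $4^i$. Let $G$ be the event that every $i$ occurs between $0.8N\mu(i)$ and $1.2N\mu(i)$ times. By Chebyshev's inequality,

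$$
\mathbb P[G^c]\le\sum_{i=0}^k\frac{25}{N\mu(i)}\le\frac{45\cdot4^k}{N}\le2^{-k}.
$$

The first nonconstant bit of $f$ splits $\mathcal Y$ in two. Let $q$ be the largest point on the side not containing $k$. If $f$ is constant, let $q=0$. Every cell containing $q$ is then either $\mathcal Y$ or a subset of $\{0,\dots,q\}$.

Put $R=\lceil2N\mu(q)\rceil\le N$. On $G$, the set $\{0,\dots,q\}$ holds at most $1.6N\mu(q)<R$ entries. The whole database is therefore returned, and $\rho_f(q)\ge k/2$. Also on $G$, the point $q+1$ occurs at least $R$ times, so $\rho_*(q)\le1$. Thus

$$
\mathbb E\rho_f(q)\ge k/4,\qquad \mathbb E\rho_*(q)\le1+k2^{-k}\le2.
$$

For a random code, some fixed $q\in\{0,\dots,k-1\}$ is selected by this rule with probability at least $1/k$. For that $q$ and the corresponding $R$, independence gives $\mathbb E\rho_f(q)^2\ge k/8$, whereas $\mathbb E\rho_*(q)^2\le1+k^22^{-k}\le3$.

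*Proof of (b).* Fix an integer $a\ge2$ and put $k=\lceil2a\ln(2a)\rceil$. For $0\le i\le2k$, place mass $m_i=4^{i-3k}$ at $u_i=(1+1/a)^i$. Place the remaining mass at 0. Then

$$
u_k\ge2a,\qquad u_{2k}\le4^k,\qquad 1-\mu(0)\le\tfrac43\,4^{-k}\le\tfrac12.
$$

Let $A$ be the largest cell containing $u_0$ but not 0, and let $u_i$ be its largest point. If there is no such cell, put $A=\varnothing$ and $i=0$. Take $N=1/(2m_i)$, an integer less than $4^{3k}$.

Suppose first that $i\ge k$, and take $q=u_0$. With probability at least $1-e^{-1/2}-1/6>1/5$, the database contains $u_i$ and none of $u_0,\dots,u_{i-1}$. All returned entries then equal $u_i$. The expected returned distance is thus at least $(2a-1)/5$. On the other hand,

$$
\mathbb E\rho_*(q)\le1+u_{2k}\,(1-\mu(0))<3.
$$

Suppose next that $i<k$, and take $q=u_i$. With probability at least $1/3$, the database avoids $u_0,\dots,u_i$. The returned cell then strictly contains $A$ and contains $u_0$, so it contains 0. Conditionally on this event, the expected fraction of database entries equal to 0 is at least $1/2$, and the fraction among returned entries is no smaller. The expected returned distance is therefore at least $u_i/6$.

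To bound $\rho_*$ in this case, let $\ell\ge0$ be least such that $u_{i+\ell}$ is in the database, with $\ell=2k-i+1$ if there is none. We claim that $\rho_*(q)\le2^\ell u_i/a$. When $u_{i+\ell}$ exists, this follows from $(1+1/a)^\ell-1\le2^\ell/a$. Otherwise it follows from the same inequality, together with $2^\ell\ge a$ and $\rho_*(q)\le\max\{u_i,\,u_{2k}-u_i\}$. Since $\mathbb P[\ell>l]\le e^{-4^l/2}$,

$$
\mathbb E\rho_*(q)\le\frac{u_i}{a}\Big(1+\sum_{l\ge0}2^le^{-4^l/2}\Big)<\frac{2u_i}{a}.
$$

In both cases the ratio exceeds $a/12$. As $4^{3k}=2^{O(a\log a)}$, we can take $a$ of order $\log M/\log\log M$ while keeping $N\le M$. ∎
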